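\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Leakage Threshold for the Soft Stability\\ of Feature Attributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft stability measures how often a prediction survives when up to $r$ random features are added to an explanation. We ask how high smoothing, training and attribution methods can drive this rate, and what a high rate proves. We study two-class classifiers on $n$ discrete features, with explanations of exactly $k$ features and arbitrary behavior on masked inputs. Let $\kappa\le2^{-k}$ be the chance that a perturbation adds $k$ prescribed features. Every classifier can reach failure rate at most $\kappa/2$ with explanations that merely encode its label. Our main theorem shows that such leakage is optimal for classifiers with vanishing influences. For fixed $k$, any $r\ge k$, and independent features whose values have probabilities bounded below, the least mean failure rate is $(\Err_p+o(1))\kappa$. Here $\Err_p$ is the Bayes error of predicting the label from a random fraction $p=\min\{(k+r)/n,1/2\}$ of the features. For any classifier on such features, a failure rate far below $\kappa$ implies that it is close to a decision tree, built from the explanations alone, whose expected depth is bounded independently of $n$. Under arbitrary distributions and for $r\ge k$, beating $\kappa/2$ by a constant factor at every input implies that the classifier is close to a rule list of width $O(rk\log n)$, for fixed alphabet and accuracy.
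\end{abstract}

\section{Introduction}

Feature attributions such as LIME~\cite{lime} and SHAP~\cite{shap} justify a prediction by pointing to a few input features. Anyone who acts on such a justification needs evidence that the model relied on those features. Stability is one proposed form of evidence: revealing more features should leave the prediction unchanged. Xue, Alur and Wong~\cite{xue} formalized the worst-case version, \emph{hard stability}, and certified it for models smoothed by random masking. Jin, Xue, You, Goel and Wong~\cite{jin} introduced \emph{soft stability}, the probability that the prediction survives a random addition. They estimate it by sampling, use it to rank attribution methods, and find that mild smoothing raises it. They suggest adaptive smoothing and stability-regularized training as next steps.

This program raises two questions. How far can the stability rate be raised? And what does a high rate prove? Smoothing and training change what a model does on masked inputs, so we allow that behavior to be arbitrary and fix only the predictions on full inputs. Our lower bounds therefore cover all such methods at once. A method that also changes the full-input predictions is covered by applying the bounds to the new classifier.

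The obstacle is \emph{label leakage}: the choice of mask can reveal the label even when the selected features are irrelevant~\cite{yu,jethani21}. Adding random features might be expected to destroy this signal. We determine how much of it survives. Throughout, there are two classes, features take finitely many values, and explanations have exactly $k$ features.

\paragraph{Leakage is the optimal way to be stable}
Suppose the features are independent, with value probabilities bounded below, and every influence is exponentially small in $k$. For large $n$ and every radius $r\ge k$, Theorem~\ref{thm:main} determines the least mean failure rate, including its leading constant. The optimum is attained, to this order, by explanations that depend on the input only through its label. Exponentially small influence is necessary.

\paragraph{Explanations that beat leakage reveal the model}
For the same distributions and any classifier, Theorem~\ref{thm:tree} shows that a failure rate well below that of leakage has real content. The decision tree that repeatedly queries a frequently selected feature then predicts the classifier. Its expected depth is at most exponential in $k$ and does not grow with $n$.

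\paragraph{The threshold is sharp without independence}
Every classifier can reach failure rate $\kappa/2$ at every input (Proposition~\ref{prop:leak}). For $r\ge k$, any constant-factor improvement forces approximation by a rule list, under every distribution (Theorem~\ref{thm:list}). The width bound is informative when $rk\log n$ is small compared with $n$.

\section{Background and Overview}

\subsection{Classifiers, Masked Models, and Explanations}

Let $\Sigma$ be a finite set of at least two nonzero reals, and let $F:\Sigma^n\to\{0,1\}$ be a classifier. We identify masks with subsets of $[n]$. The masked input $x\odot\beta$ sets the features outside $\beta$ to zero, so it shows both $\beta$ and the values on $\beta$.

A \emph{masked model} for $F$ is a possibly randomized map $f$ from masked inputs to $\{0,1\}$ that equals $F$ on $\Sigma^n$. An \emph{explanation method} $\varphi$ assigns to each $x$ a set of exactly $k$ features, where $1\le k\le n/2$, as in top-$k$ selection. Following~\cite{xue}, it is \emph{consistent} at $x$ if $f(x\odot\varphi(x))=F(x)$ with probability one.

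A \emph{term} is a conjunction of conditions $x_i=a$. A \emph{rule list}~\cite{rivest} is a sequence of labeled terms, ending with the empty term, that outputs the label of the first term satisfied. Its \emph{width} is the largest number of conditions in a term.

\subsection{Failure Rate and Collision Rate}

As in~\cite{jin}, let $\Delta_r(\alpha)=\{\beta\supseteq\alpha:|\beta\setminus\alpha|\le r\}$, sampled uniformly.

\begin{definition}[Failure Rate]
The failure rate at $x$ is
$e_r(x)=\Pr_{\beta\sim\Delta_r(\varphi(x))}[f(x\odot\beta)\ne F(x)]$.
\end{definition}

For a consistent explanation, $1-e_r(x)$ is the stability rate $\tau_r$ of~\cite{jin}, and $e_r(x)=0$ is hard stability. Without consistency, a model that is constant on masked inputs would be stable while explaining nothing.

\begin{definition}[Collision Rate]
For disjoint $k$-sets $\alpha,\alpha'$, let
\[
\kappa=\Pr_{\beta\sim\Delta_r(\alpha)}[\beta\supseteq\alpha']
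=\frac{\sum_{j\le r-k}\binom{n-2k}{j}}{\sum_{j\le r}\binom{n-k}{j}},
\qquad p=\min\Big\{\frac{k+r}{n},\frac12\Big\}.
\]
For $r\ge k$, a \emph{collision mask} is a uniformly random set of size at most $k+r$ that contains a fixed set of $2k$ features.
\end{definition}

We have $\kappa=0$ exactly when $r<k$. We also have $\kappa\le p^k$. To see this, condition on $\beta$ containing the elements of $\alpha'$ one at a time. The next element is present with probability at most $1/2$, since deleting it keeps $\beta$ in the ball. It is present with probability at most $(k+r)/n$ by symmetry.

\section{Certifying Stability: Leakage and Its Threshold}

\subsection{Limitations of Certificates Above the Threshold}

Fix disjoint $k$-sets $A_0,A_1$. The \emph{leaking method} is $\varphi(x)=A_{F(x)}$. The two blocks are chosen in advance and may consist of features that $F$ ignores.

\begin{proposition}[Leakage]\label{prop:leak}
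Every classifier has a masked model for which the leaking method is consistent and satisfies $e_r(x)\le\kappa/2$ for all $x$ and all $r$.
\end{proposition}
\begin{proof}
If $\beta$ contains $A_c$ but not $A_{1-c}$, output $c$. If $\beta\neq[n]$ contains both blocks, toss a fair coin. If $\beta=[n]$, output $F(x)$. The remaining outputs are arbitrary. An error requires the perturbation to add the other block, which has probability $\kappa$, and the coin to be wrong.
\end{proof}

Thus a certificate of hard stability at radius $r<k$, or of a failure rate no better than $\kappa/2$, places no restriction on the classifier. Some classifiers do much better.

\begin{proposition}[Rule Lists Are Stable]\label{prop:lists}
Let $L$ be a rule list of width at most $k$. There are a masked model for $F$ and an explanation method that are consistent, with $e_r(x)=0$ for all $r$, at every $x$ with $L(x)=F(x)$.
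\end{proposition}
\begin{proof}
Select the features of the first satisfied term, padded to size $k$. On a mask other than $[n]$, output the label of the first term that is fully visible and satisfied.
\end{proof}

\subsection{Certificates Below the Threshold Yield Rule Lists}

A converse holds as soon as the constant $1/2$ is improved. Proofs for this subsection are in Appendix~\ref{app:any}.

\begin{theorem}[Threshold for Arbitrary Distributions]\label{thm:list}
Let $r\ge k$ and $0<\gamma,\eps\le1/2$. Suppose that $e_r(x)\le(\frac12-\gamma)\kappa$ for all $x$ in a set $X$. For every distribution $\mu$ on $\Sigma^n$ there is a rule list $L$ of width
\[
O\Big(\frac{r}{\gamma^2}\Big(k\log(n|\Sigma|)+\log\frac1\eps\Big)\Big)
\]
such that $\mu\{x\in X:L(x)\neq F(x)\}\le\eps$. If $e_r=0$ on $X$, then a list of width at most $2k^2\log_2(n|\Sigma|)+k$ agrees with $F$ on all of $X$.
\end{theorem}

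A second bound remains useful at large radii. Let $\Err^{(m)}(F)$ be the least error probability for predicting $F(x)$ from $x\odot B$, where $x\sim\mu$ and $B$ is an independent uniform $m$-set.

\begin{proposition}[Erasure Bound]\label{prop:erase}
Let $r\ge k$ and $k+r\le m\le n$. For every distribution, masked model and explanation method,
$\E\,e_r\ge\kappa\big(\Err^{(m)}(F)-k(1-m/n)\big)$.
\end{proposition}

\section{The Optimal Stability Rate for Independent Features}

In this section $x$ has a product distribution $\mu$ in which every feature takes every value with probability at least $b>0$. The \emph{influence} of a feature is the probability that resampling it changes $F(x)$. Proofs are in Appendix~\ref{app:indep}.

\subsection{Summary of Results}

Let $B$ contain each feature independently with probability $s$. Write $\Err_s(F)$ for the least error probability for predicting $F(x)$ from $x\odot B$. For a decision tree $\T$, write $\Err_s(F\mid\T)$ for the least error when the leaf reached by $x$ is also given. The next two theorems hold with one constant $C=C(b)$.

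\begin{theorem}[Optimal Soft Stability]\label{thm:main}
Let $0<\eps\le1/4$, $r\ge k$ and $n\ge(k/\eps)^C$. Suppose that every feature has influence at most $\eps^{(C+2)k}$ on $F$.
\begin{enumerate}
\item[(a)] Every masked model and every explanation method satisfy $\E\,e_r\ge\kappa\,(\Err_p(F)-6\eps)$.
\item[(b)] For some deterministic masked model, the leaking method is consistent everywhere and satisfies $\E\,e_r\le\kappa\,(\Err_p(F)+2\eps)$.
\end{enumerate}
\end{theorem}

The quantity $\Err_p(F)$ is at least a quarter of the probability of the rarer class (Lemma~\ref{lem:err}). So when both classes have probability bounded below, the two bounds match up to a factor $1+O(\eps)$.

Part (a) follows from a structure theorem that makes no assumption on $F$.

\begin{definition}[Explanation Tree]
The tree $\T_\eta(\varphi)$ is grown as follows. At a node, query any unqueried feature $i$ with $\Pr[i\in\varphi(x)\mid x\text{ reaches the node}]>\eta$. If there is none, stop.
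\end{definition}

Each query finds a new element of $\varphi(x)$ with conditional probability above $\eta$. Hence the expected depth is at most $k/\eta$.

\begin{theorem}[Structure of Stable Models]\label{thm:tree}
Let $0<\eps\le1/4$, $r\ge k$, $n\ge(k/\eps)^C$ and $\eta=\eps^{Ck}$. For every $F$, $f$ and $\varphi$, and every set $X\subseteq\Sigma^n$,
\begin{equation}\label{eq:tree}
\E[\one_X\,e_r]\ \ge\ \kappa\,\big(\Err_p(F\mid\T_\eta(\varphi))-\mu(X^c)-5\eps\big).
\end{equation}
In particular, if $e_r\le\theta\kappa$ on $X$, then some labeling of the leaves of $\T_\eta(\varphi)$ disagrees with $F$ with probability at most $4(\theta+\mu(X^c)+5\eps)$.
\end{theorem}

The set $X$ allows the certificates to fail on part of the data. Conversely, a tree of depth $k$ is a rule list of width $k$, so Proposition~\ref{prop:lists} applies to any classifier close to such a tree.

\subsection{Challenges and Techniques}

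The difficulty is that $\varphi$ is an arbitrary function of the whole input. It can signal through positions, through values, or through positions that depend on other values. Moreover, $\kappa$ can be polynomially small in $n$, so the error terms must be small \emph{relative to} $\kappa$.

Our first step is to give the masked model more information without losing this scale. The main tool is the inequality
\begin{equation}\label{eq:min}
\min(y_0,y_1)\ \ge\ \frac{y_0y_1}{\max(z_0,z_1)}\qquad\text{for }0\le y_c\le z_c,
\end{equation}
with $0/0=0$. It replaces a Bayes error by a probability over two inputs with opposite labels. That probability can be averaged over the mask, which produces the exact normalization $\kappa$ (Lemma~\ref{lem:reveal}).

The explanation tree then reveals all frequently selected features. Each remaining feature is rarely selected. Hypercontractivity shows that planting such features in a random mask is undetectable, even jointly with the label (Lemma~\ref{lem:spread}). So, at a leaf, the masked model can do essentially no better on a collision than predict from random features.

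\section{Examples}

\paragraph{Question 1: How far are current certificates from the threshold?}
The vision experiments of~\cite{jin} use $n=196$, $k=49$ and $150$ samples. For a two-class model of this size, the leaking method has failure rate at most $2^{-50}$ at every radius. In general, $N$ samples show no failure for this method with probability at least $1-N\kappa/2$. In the other direction, for $r\ge k$, the sampling bound of~\cite{jin} certifies $e_r(x)\le\kappa/4$ with confidence $1-\delta$ from $O(\kappa^{-1}\log(1/\delta))$ samples without a failure. So a sampling certificate needs about $1/\kappa$ samples before it constrains the classifier.

\paragraph{Question 2: How stable can explanations of majority and parity be?}
Take uniform features in $\{\pm1\}$, with $n$ odd and $r\ge k$. For majority, the visible sum and the full sum have limiting correlation $\sqrt p$. By the central limit theorem and Theorem~\ref{thm:main}, for fixed $k$ the least mean failure rate is
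\[
\Big(\frac{\arccos\sqrt p}{\pi}+o(1)\Big)\kappa .
\]
For parity, Proposition~\ref{prop:erase} with $m=n-1$ gives $\E\,e_r\ge(\frac12-\frac kn)\kappa$ whenever $k+r<n$. This matches Proposition~\ref{prop:leak} for all $k=o(n)$.

\paragraph{Question 3: Is the exponential dependence on $k$ necessary?}
Yes. Let $F$ be the OR of $2^k$ disjoint ANDs of $k$ uniform bits. It is a rule list of width $k$, so $e_r=0$ is attainable. Its influences are at most $2^{-k}$, and both classes have probability at least $1/4$. Thus Theorem~\ref{thm:main}(a) fails at influence $2^{-k}$. By Lemma~\ref{lem:osss} with $s=0$, any tree with error at most $1/8$ has expected depth at least $2^k/8$.

\paragraph{Question 4: Must the constant depend on $b$?}
Yes. Take features uniform on $\{\pm1,\dots,\pm n^2\}$, and let $F$ be the sign of the first feature of largest magnitude. This balanced classifier has influences at most $4/n$, yet it is a rule list of width one.

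\section{Related Work}

\paragraph{Stability and Leakage}
Hard and soft stability are due to~\cite{xue} and~\cite{jin}. Those papers certify a given model, whereas we bound all masked models. Leakage through the mask is well documented~\cite{yu,jethani21,rong,jethani23}, and Proposition~\ref{prop:leak} is the usual encoding trick. Changing a model off the data distribution to mislead an explainer is the attack of~\cite{slack}. Our contribution is the matching lower bounds. Merlin--Arthur classifiers~\cite{waldchen} counter leakage with an adversarial feature selector and obtain precision guarantees that depend on a feature-correlation parameter. We know of no earlier result that determines the optimal soft stability rate.

\paragraph{Teaching and Boolean Analysis}
Stability under all supersets parallels collusion-free teaching~\cite{goldman}. Kirkpatrick, Simon and Zilles~\cite{ksz} characterize it by the non-clashing condition used in Lemma~\ref{lem:halving}. That lemma applies the halving technique of Yannakakis~\cite{yannakakis}; see also Cai~\cite{cai}. Fixing random seeds by a union bound follows Adleman~\cite{adleman}. Growing a tree on frequently used variables is related to Smyth's work~\cite{smyth}, and discarding rare variables by hypercontractivity is the idea of Friedgut's junta theorem~\cite{friedgut}. Lemma~\ref{lem:osss} is the hybrid argument of~\cite{osss}.

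\section{Discussion, Future Work, and Conclusion}

\paragraph{Stability as a Training Objective}
For the classifiers of Theorem~\ref{thm:main}, optimizing soft stability cannot favor informative explanations by more than a lower-order term, because the leaking method is already near-optimal. This does not show that LIME or SHAP leak on any particular model. It shows that the stability rate alone cannot exclude the possibility.

\paragraph{Limitations and Future Work}
Theorems~\ref{thm:main} and~\ref{thm:tree} need independent features and are informative for $k=O(\log n)$. Theorem~\ref{thm:list} and Proposition~\ref{prop:erase} allow larger $k$ and any distribution, with weaker conclusions. The lower bounds apply to more classes after merging them into two groups, but we do not claim sharp constants there. We leave open whether, for independent features and linear radii, the tree in Theorem~\ref{thm:tree} can be replaced by a rule list of width polynomial in $k$.

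\paragraph{Conclusion}
The collision rate is the scale against which a soft stability certificate should be read. Every classifier can reach this scale by leaking its label. In the regimes above, going well below it forces a simple global description of the classifier.

\appendix

\section{Analysis for Arbitrary Distributions}\label{app:any}

\subsection{From Stability to Rule Lists}

Two inputs \emph{clash} if they have different labels and agree on the union of their explanations.

\begin{lemma}\label{lem:halving}
If no two inputs of a set $Y$ clash, then a rule list of width at most $2k^2\log_2(n|\Sigma|)+k$ agrees with $F$ on $Y$.
\end{lemma}
\begin{proof}
Let $T(x)$ be the term that fixes the features in $\varphi(x)$ to their values in $x$. Put $V_c=\{T(x):x\in Y,\ F(x)=c\}$. The sets $V_0,V_1$ are disjoint, and each has size at most $(n|\Sigma|)^k$. Say that $T$ \emph{excludes} $T'$ if no $y\in Y$ with $T(y)=T'$ satisfies $T$. For $T\in V_0$ and $T'\in V_1$, at least one excludes the other, since otherwise two inputs clash.

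Let $h(0)=0$ and $h(M)=\lfloor\log_2M\rfloor+1$ for $M\ge1$. We claim that for all $U_0\subseteq V_0$ and $U_1\subseteq V_1$, some list of width at most $k\,h(|U_0||U_1|)$ is correct on $\{y\in Y:T(y)\in U_0\cup U_1\}$. Induct on $|U_0|+|U_1|$. If one set is empty, a constant list works.

Otherwise, by averaging, some term excludes at least half of the opposite set. Say it is $T\in U_0$, and let $U_1'$ consist of the terms of $U_1$ that it does not exclude. Take the list for $(U_0,U_1')$ and conjoin $T$ to each rule. Then append the list for $(U_0\setminus\{T\},U_1)$.

If $y$ satisfies $T$, then $T(y)\in U_0\cup U_1'$, and the first part classifies $y$ correctly. If not, then $T(y)\ne T$, and the second part does. The width bound follows from $1+h(\lfloor M/2\rfloor)=h(M)$. Taking $U_c=V_c$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
If $e_r=0$ on $X$, no two inputs $x,y\in X$ clash, because $\varphi(x)\cup\varphi(y)$ lies in both perturbation balls. Lemma~\ref{lem:halving} gives the last claim.

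For the general case, let $D_U$ be the uniform distribution on supersets of $U$ of size at most $k+r$. Fix $x\in X$ and a $k$-set $\alpha'$, and put $U=\varphi(x)\cup\alpha'$. A perturbation of $\varphi(x)$ contains $\alpha'$ with probability at least $\kappa$, and conditionally on this it has law $D_U$. Therefore
\begin{equation}\label{eq:bias}
\Pr_{\beta\sim D_U}[f(x\odot\beta)\ne F(x)]\le\tfrac12-\gamma .
\end{equation}

One seed can sample all the laws $D_U$ with $|U|\le2k$. The seed consists of a random ordering of $[n]$, a uniform real, and the coins of $f$. Use the real to choose $j=|\beta\setminus U|$, and add the first $j$ features outside $U$. These lie among the first $k+r$ features of the ordering.

Draw $N=\lceil(k\ln n+\ln(1/\eps))/(2\gamma^2)\rceil$ independent seeds, and let $G(x,U)$ be the majority of the $N$ resulting predictions. Call $x\in X$ \emph{good} if $G(x,\varphi(x)\cup\alpha')=F(x)$ for every $k$-set $\alpha'$. By~\eqref{eq:bias}, Hoeffding's inequality and a union bound, each $x\in X$ is good except with probability $n^ke^{-2\gamma^2N}\le\eps$. Fix seeds for which the inputs of $X$ that are not good have mass at most $\eps$.

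Let $P$ be the union of the first $k+r$ features of the $N$ orderings, so $|P|\le2rN$. The vote $G(x,U)$ depends only on $U$ and the values of $x$ on $U\cup P$. Hence two good inputs that agree on $P$ cannot clash. For each assignment to $P$, apply Lemma~\ref{lem:halving} to the good inputs with that assignment, and conjoin the assignment to every rule. Concatenate these lists and add a final empty term. The result is correct on all good inputs and has width at most $2rN+2k^2\log_2(n|\Sigma|)+k$.
\end{proof}

\subsection{Revealing More Features}

Fix $r\ge k$, a distribution $\mu$ and a set $X$. Put $X_c=\{x\in X:F(x)=c\}$ and $\Theta=\E[\one_Xe_r]/\kappa$. For a random mask $B$ independent of $x$, define
\[
g_c=\Pr[x\in X_c,\ \varphi(x)\subseteq B\mid x\odot B].
\]
Let $\Phi_m=\E\min(g_0,g_1)$ when $B$ is a uniform $m$-set. Let $w_m$ be the probability that a collision mask has size at most $m$.

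\begin{lemma}\label{lem:reveal}
For $2k\le m\le n$, we have $\Theta\ge w_m\,(n/m)^{2k}\,\Phi_m$.
\end{lemma}
\begin{proof}
Let $R$ be uniform among the sets of size at most $k+r$, independently of $x$. Let $\nu_j$ be the probability that $R$ contains a given $j$-set. Conditioned on containing a $k$-set $\alpha$, the set $R$ is uniform on $\Delta_r(\alpha)$. Hence $\kappa=\nu_{2k}/\nu_k$ and
\[
\nu_{2k}\Theta=\Pr[x\in X,\ \varphi(x)\subseteq R,\ f(x\odot R)\neq F(x)].
\]

Draw the size $\ell$ of $R$ independently of the uniform $m$-set $B$. When $\ell\le m$, take $R$ to be a uniform $\ell$-subset of $B$. Put $y_c=\Pr[x\in X_c,\ \varphi(x)\subseteq R\mid x\odot B,R]$. When $\ell\le m$ we have $y_c\le g_c$, and the output of $f$ is conditionally independent of $x$ given $(x\odot B,R)$. By~\eqref{eq:min},
\begin{equation}\label{eq:two}
\nu_{2k}\Theta\ge\E\big[\one_{\ell\le m}\min(y_0,y_1)\big]\ge\E\Big[\frac{\one_{\ell\le m}\,y_0y_1}{\max(g_0,g_1)}\Big].
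\end{equation}

Given $x\odot B$, let $x',x''$ be independent samples from the conditional law of $x$, independent of $R$. Then $y_0y_1$ is the probability that $x'\in X_0$, $x''\in X_1$ and $U:=\varphi(x')\cup\varphi(x'')\subseteq R$. Any $U\subseteq B$ of size at most $2k$ lies in a $2k$-subset of $B$. Writing $(\cdot)_j$ for the falling factorial, we obtain
\[
\Pr[\ell\le m,\ U\subseteq R\mid B]\ge\frac{\E[\one_{\ell\le m}(\ell)_{2k}]}{(m)_{2k}}
=\nu_{2k}w_m\frac{(n)_{2k}}{(m)_{2k}}\ge\nu_{2k}w_m\Big(\frac nm\Big)^{2k}.
\]
Thus $\E[\one_{\ell\le m}y_0y_1\mid x\odot B]\ge\nu_{2k}w_m(n/m)^{2k}g_0g_1$. Substitute this into~\eqref{eq:two} and use $g_0g_1/\max(g_0,g_1)=\min(g_0,g_1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erase}]
Take $X=\Sigma^n$. Since $m\ge k+r$, we have $w_m=1$ and so $\Theta\ge\Phi_m$. Also
\[
\min(g_0,g_1)\ge\min_c\Pr[F(x)=c\mid x\odot B]-\Pr[\varphi(x)\not\subseteq B\mid x\odot B].
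\]
Take expectations and use $\Pr[\varphi(x)\not\subseteq B]\le k(1-m/n)$.
\end{proof}

\section{Analysis for Independent Features}\label{app:indep}

\subsection{Background and Basic Estimates}

For each feature, choose an orthonormal basis of functions of $x_i$ that includes the constant $1$. Their products $\chi_\sigma$ form an orthonormal basis for $\mu$. Let $V(\sigma)$ be the set of coordinates with a nonconstant factor, and put $|\sigma|=|V(\sigma)|$. Let $B_i$ indicate $i\in B$, where the $B_i$ are independent with mean $s$. Then
\begin{equation}\label{eq:W}
\E[\chi_\sigma\mid x\odot B]=W_\sigma:=\chi_\sigma(x)\prod_{i\in V(\sigma)}B_i .
\end{equation}
The $W_\sigma$ are orthogonal, with $\E W_\sigma^2=s^{|\sigma|}$.

We use the General Hypercontractivity Theorem~\cite[Chapter 10]{odonnell}. It states that if $q>2$ and $0\le\sqrt\rho\le(q-1)^{-1/2}b^{1/2-1/q}$, then $\sum_\sigma\rho^{|\sigma|}\widehat a(\sigma)^2\le\|a\|_{q/(q-1)}^2$ for every function $a$. Taking $q$ close to $2$ gives a constant $\zeta=\zeta(b)>0$ such that
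\begin{equation}\label{eq:hyper}
\sum_\sigma\rho^{|\sigma|}\widehat a(\sigma)^2\le(\E a)^{1+\zeta}
\qquad\text{for all $\{0,1\}$-valued $a$ and }0\le\rho\le\tfrac{25}{32}.
\end{equation}
These facts also hold at each leaf of a decision tree, where the unqueried features keep their product law. We take $C\ge5/\zeta$, and large enough for the tail bounds below.

\begin{lemma}\label{lem:err}
For every tree $\T$ and $0\le s'\le s\le9/16$, we have $\Err_{s'}(F\mid\T)-\Err_s(F\mid\T)\le\sqrt{s-s'}$. For $s\le1/2$, we have $\Err_0(F\mid\T)\le4\,\Err_s(F\mid\T)$.
\end{lemma}
\begin{proof}
It suffices to work at one leaf. Let $G=2F-1$ and $M_s=\E[G\mid x\odot B]$, so that $\Err_s=(1-\E|M_s|)/2$. Couple the masks at rates $s'$ and $s$ to be nested. By~\eqref{eq:W},
\[
\E(M_s-M_{s'})^2=\sum_\sigma\big(s^{|\sigma|}-s'^{|\sigma|}\big)\widehat G(\sigma)^2\le2(s-s'),
\]
because $d\,s^{d-1}\le2$ for all integers $d\ge1$. This gives the first claim. For the second,
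\[
4\Err_s\ge1-\E M_s^2\ge(1-s)(1-M_0^2)\ge(1-s)(1-|M_0|)=2(1-s)\Err_0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:size}
Let $0<\eps\le1/4$, $r\ge k$ and $n\ge(k/\eps)^C$. A collision mask $\beta$ satisfies $\big||\beta|-pn\big|\le\eps^2n/4$ except with probability $\eps/2$.
\end{lemma}
\begin{proof}
Put $n'=n-2k$. The variable $Y=|\beta|-2k$ is $\mathrm{Bin}(n',1/2)$ conditioned on $Y\le r-k$. We always have $|\beta|\le k+r$, and the conditioning makes $Y$ stochastically smaller. So Hoeffding's inequality bounds the upper tail by $\exp(-2(\eps^2n/4-k)^2/n)$.

For the lower tail, let $j^*=\min(r-k,\lfloor n'/2\rfloor)$ and $h=\lfloor\eps^2n/8\rfloor$. Note that $2k+j^*\ge pn$. The ratio $\binom{n'}{l-1}/\binom{n'}{l}$ is at most $1$ for $l\le n'/2$, and at most $e^{-2h/n}$ for $l\le n'/2-h$. Hence $\binom{n'}{j-2h}\le e^{-2h^2/n}\binom{n'}{j}$ for $j\le j^*$. Summing over $j$ gives $\Pr[Y\le j^*-2h]\le e^{-2h^2/n}$. Both tails are at most $\eps/4$ when $C$ is large.
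\end{proof}

\subsection{Rarely Selected Features Cannot Signal}

\begin{lemma}\label{lem:spread}
Let $\psi(x)$ be a set of at most $k$ features with $\Pr[i\in\psi(x)]\le\eta$ for every $i$. Let $a(x)\in\{0,1\}$ and $0<s\le9/16$. Define
\[
u=\E\Big[a(x)\prod_{i\in\psi(x)}\frac{B_i}{s}\ \Big|\ x\odot B\Big],\qquad \pi=\E[a(x)\mid x\odot B].
\]
Then $\E(u-\pi)^2\le(2/s)^k\eta^\zeta$.
\end{lemma}
\begin{proof}
Put $\xi_i=B_i/s-1$, $\xi_S=\prod_{i\in S}\xi_i$, $t=(1-s)/s$ and $a_S=a\cdot\one[S\subseteq\psi]$. Expanding $\prod_{i\in\psi}(1+\xi_i)$ and using~\eqref{eq:W} gives
\[
u-\pi=\sum_{S\ne\emptyset}\sum_\sigma\widehat{a_S}(\sigma)\,\xi_SW_\sigma .
\]
Since $\xi_iB_i=tB_i$, we have $\xi_SW_\sigma=t^{|S\cap V(\sigma)|}\xi_{S\setminus V(\sigma)}W_\sigma$. The functions $\xi_ZW_\sigma$ with $Z\cap V(\sigma)=\emptyset$ are orthogonal, with squared norms $t^{|Z|}s^{|\sigma|}$. Therefore
\[
\E(u-\pi)^2=\sum_\sigma\ \sum_{Z\cap V(\sigma)=\emptyset}t^{|Z|}s^{|\sigma|}
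\Big(\sum_{\substack{A\subseteq V(\sigma)\\A\cup Z\neq\emptyset}}t^{|A|}\,\widehat{a_{A\cup Z}}(\sigma)\Big)^2 .
\]
Write $t^{|A|}=\sqrt{(t/2)^{|A|}(2t)^{|A|}}$. By Cauchy--Schwarz, the squared sum is at most
$(1+t/2)^{|\sigma|}\sum_A(2t)^{|A|}\widehat{a_{A\cup Z}}(\sigma)^2$.
Set $\rho=s(1+t/2)=(1+s)/2\le25/32$. Given $\sigma$, the pair $(A,Z)$ is determined by $S=A\cup Z$. So~\eqref{eq:hyper} yields
\[
\E(u-\pi)^2\le\sum_{S\neq\emptyset}(2t)^{|S|}\sum_\sigma\rho^{|\sigma|}\widehat{a_S}(\sigma)^2
\le\sum_{S\ne\emptyset}(2t)^{|S|}(\E a_S)^{1+\zeta}.
\]
For nonempty $S$ we have $\E a_S\le\eta$. The last sum is thus at most
$\eta^\zeta\,\E\sum_{S\subseteq\psi(x)}(2t)^{|S|}\le\eta^\zeta(1+2t)^k\le\eta^\zeta(2/s)^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

Keep the notation of Lemma~\ref{lem:reveal}. We may assume $\Theta\le1/2$, since otherwise~\eqref{eq:tree} is trivial. Set $s=p+\eps^2$, so that $\eps^2\le s\le9/16$. From now on $B$ contains each feature independently with probability $s$. Put $\Phi=\E\min(g_0,g_1)$ for this $B$, so that $\Phi=\E\,\Phi_{|B|}$.

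\paragraph{Step 1: Passing to independent masks}
Let $\delta=\eps^3/(4k)$ and suppose $|m-sn|\le\delta n$. Then $m\ge(p+\eps^2/2)n\ge2k$, and Lemma~\ref{lem:size} gives $w_m\ge1-\eps/2$. Also $(m/n)^{2k}\le s^{2k}(1+\delta/\eps^2)^{2k}\le s^{2k}e^{\eps/2}$. By Lemma~\ref{lem:reveal},
\[
\Phi_m\le\frac{e^{\eps/2}}{1-\eps/2}\,\Theta s^{2k}\le(1+2\eps)\Theta s^{2k}\le(\Theta+\eps)s^{2k}.
\]
The other values of $|B|$ have total probability at most $2e^{-2\delta^2n}\le\eps^{4k+1}\le\eps s^{2k}$, because $n\ge(k/\eps)^C$. Hence
\begin{equation}\label{eq:s1}
\Phi\le(\Theta+2\eps)s^{2k}.
\end{equation}

\paragraph{Step 2: Revealing the leaf}
Let $\T=\T_\eta(\varphi)$, and let $J$ be the set of features queried on $x$. Let $O$ consist of the leaf together with $x\odot(B\setminus J)$. Define
\[
y_c=\Pr[x\in X_c,\ \varphi(x)\subseteq B\mid O,\,B\cap J],\qquad
u_c=\E\Big[\one_{X_c}\prod_{i\in\varphi(x)\setminus J}\frac{B_i}{s}\ \Big|\ O\Big].
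\]
The pair $(O,B\cap J)$ determines $x\odot B$. Since the minimum is concave, $\Phi\ge\E\min(y_0,y_1)$. Given $O$, the set $B\cap J$ is an $s$-random subset of $J$ that is independent of $x$. In particular, $y_c\le u_c$.

Given $O$, write $y_0y_1$ as a probability over two independent copies $x',x''$ of $x$. The set $B\cap J$ covers the parts of both explanations inside $J$ with probability at least
\[
s^{|\varphi(x')\cap J|+|\varphi(x'')\cap J|}=s^{2k}\,s^{-|\varphi(x')\setminus J|}\,s^{-|\varphi(x'')\setminus J|}.
\]
Thus $\E[y_0y_1\mid O]\ge s^{2k}u_0u_1$. By~\eqref{eq:min},
\begin{equation}\label{eq:s2}
\Phi\ge\E\frac{y_0y_1}{\max(u_0,u_1)}\ge s^{2k}\,\E\min(u_0,u_1).
\end{equation}

\paragraph{Step 3: Removing the explanation}
Let $\pi_c=\Pr[x\in X_c\mid O]$. At each leaf, Lemma~\ref{lem:spread} applies to the unqueried features with $\psi=\varphi\setminus J$ and $a=\one_{X_c}$. It gives $\E(u_c-\pi_c)^2\le\eps^{-3k}\eps^{C\zeta k}\le\eps^2$. Therefore
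\[
\E\min(u_0,u_1)\ge\E\min(\pi_0,\pi_1)-2\eps\ge\Err_s(F\mid\T)-\mu(X^c)-2\eps .
\]
By Lemma~\ref{lem:err}, $\Err_s(F\mid\T)\ge\Err_p(F\mid\T)-\eps$. Combining this with~\eqref{eq:s1} and~\eqref{eq:s2} proves~\eqref{eq:tree}. The last claim of the theorem follows from $\Theta\le\theta$ and the second part of Lemma~\ref{lem:err}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:osss}
If all influences of $F$ are at most $\iota$ and $\T$ has expected depth $D$, then $\Err_s(F)\le\Err_s(F\mid\T)+\iota D$ for every $s$.
\end{lemma}
\begin{proof}
Let $x,y\sim\mu$ be independent, and let $i_1,\dots,i_d$ be the queries made on $x$. Form $z^j$ from $y$ by copying the values of $x$ at $i_{j+1},\dots,i_d$. Then $z^d=y$. The input $z^0$ has law $\mu$ and reaches the same leaf as $x$.

Condition on the first $j-1$ answers, which determine whether $d\ge j$ and, if so, the index $i_j$. Then $z^{j-1}$ has law $\mu$, and $z^j$ is obtained from it by resampling feature $i_j$. Summing over $j$ gives $\Pr[F(z^0)\neq F(y)]\le\iota D$.

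An observer of $y\odot B$ can sample $x$ and compute both the leaf and $z^0\odot B$. The best prediction of $F(z^0)$ from these data predicts $F(y)$ with error at most $\Err_s(F\mid\T)+\iota D$.
\end{proof}

\paragraph{Part (a)}
Apply Theorem~\ref{thm:tree} with $X=\Sigma^n$. In Lemma~\ref{lem:osss} we have $\iota D\le\eps^{(C+2)k}\cdot k\eps^{-Ck}\le\eps$. Hence $\Err_p(F\mid\T_\eta(\varphi))\ge\Err_p(F)-\eps$, and (a) follows.

\paragraph{Part (b)}
Use the masked model of Proposition~\ref{prop:leak}, but on masks that contain $U=A_0\cup A_1$, output the Bayes prediction of $F(x)$ from $x\odot\beta$. For either label, a perturbation contains $U$ with probability $\kappa$, and it is then a collision mask. So $\E\,e_r$ equals $\kappa$ times the Bayes error from a collision mask $\beta$.

Let $B$ have rate $s=\max(p-\eps^2,0)$. We claim that $B$ and $\beta$ can be coupled so that $B\subseteq\beta$ except with probability $\eps$. This is trivial if $s=0$. Otherwise, Hoeffding's inequality and Lemma~\ref{lem:size} give
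\[
|B\setminus U|\le(p-\eps^2/2)n\le|\beta\setminus U|
\]
except with probability $\eps$. Both $B\setminus U$ and $\beta\setminus U$ are uniform given their sizes, which proves the claim.

An observer of $x\odot\beta$ can sample $B$ from this coupling and predict from $x\odot B$ whenever $B\subseteq\beta$. By Lemma~\ref{lem:err}, the error is at most $\Err_s(F)+\eps\le\Err_p(F)+2\eps$. \qed

\end{document}
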